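# On the Identifiability of Multi-Lag Regime-Switching Models with Overlapping Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov Switching Model (MSM) can only be identified if its regimes behave differently. With one lag, it suffices that they differ on a set of histories of positive measure. With $M\ge2$ lags, existing theory requires them to differ almost everywhere, and Balsells-Rodas et al. (2026a) leave open whether this is needed. We determine how far the requirement can be relaxed. We give a necessary and sufficient condition for identifiability and derive sharp thresholds from it. The set on which some regimes coincide may have measure $1/M$, and no more. If each regime has its own overlap set, the threshold is $(M-1)^{M-1}/M^M$, and we also compute it for switching chains of every finite order. If each linear relation among $K$ regimes has its own exceptional set, the threshold is of order $1/(KM)$. For one lag, all three thresholds equal $1$. The matching counterexamples have unit Gaussian noise, bounded smooth or ReLU means, and a stationary Markov regime process that cannot be distinguished from independent switching at any sequence length.

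## 1 Introduction

Regime-switching models explain a time series through a hidden discrete process that selects one of several dynamics at each step (Hamilton, 1989). Fitted models are interpreted through the dynamics of each regime and the way regimes follow one another. Such interpretations require both to be determined by the law of the observations.

Balsells-Rodas et al. (2024) prove this for one-lag MSMs with an arbitrary switching law, provided the regimes are distinct on a set of histories of positive measure. Balsells-Rodas et al. (2026a) extend the result to $M$ lags, but need that set to have full measure. They point out that necessity is unproven, and their ablation study suggests that the stronger condition is not needed in practice.

A small example shows that some strengthening is unavoidable. Take two scalar Gaussian regimes with unit variance and means
$$\pm\min\{\mathrm{ReLU}(z_{t-2}),\ \mathrm{ReLU}(-z_{t-1})\}.$$
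They differ on the open quadrant $z_{t-2}>0>z_{t-1}$. Two consecutive histories cannot both lie in this quadrant, so two consecutive regimes never both affect the data.

This paper determines how much overlap can be tolerated. The answer depends on which sets are required to be small. In the table, values below the threshold guarantee identifiability at every sequence length, and counterexamples exist above it. The first three rows use any absolutely continuous product probability $\nu^{\otimes M}$ on histories.

| Quantity that is bounded | $M=1$ | $M\ge2$ | Result |
|---|---|---|---|
| Measure of the set where some two regimes coincide | $1$ | $1/M$ | Theorem 6 |
| Measure of the set where a given regime coincides with another | $1$ | $(M-1)^{M-1}/M^M$ | Theorem 7 |
| Measure of the set where a given linear relation holds | $1$ | between $\frac1{eKM}$ and $\frac{12}{KM}$ | Theorem 8 |
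| Fraction of time the process spends in the overlap | $1$ | $0$ | Proposition 10 |

Section 2 reviews earlier work, and Section 3 defines the model and the measures of overlap. Section 4 presents (i) an exact criterion, (ii) the thresholds, and (iii) their extension to unknown transitions and Switching Dynamical Systems (SDSs). Full proofs are in the appendices.

**Why overlap matters in practice.** Analytic regimes that agree on an open set agree everywhere. The analytic theory therefore excludes a mechanism that acts only above a threshold, a controller that saturates, and ReLU networks that differ in a unit which is sometimes inactive. Our positive results cover such models. Our counterexamples show that the regime dynamics can be unidentifiable even when every transition function is known exactly.

## 2 Related Work

Finite mixtures are identifiable exactly when their components are linearly independent (Yakowitz and Spragins, 1968). Balsells-Rodas et al. (2024, 2026a) apply this principle to regime paths. Later work treats instantaneous effects and exponential families (Hulsman et al., 2026) and recurrent switching (Balsells-Rodas et al., 2026b). For multiple lags, these extensions retain the full-measure condition or analyticity.

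For hidden Markov models, identifiability follows from rank conditions on the chain (Allman et al., 2009; Alexandrovich et al., 2016). The information lost by merging states is a classical subject (Blackwell and Koopmans, 1957; Ito et al., 1992). There the merging is fixed. Here it depends on the history, and consecutive histories constrain one another.

Two of our constants come from combinatorics. Following Trotter and Winkler (1998), Majer and Novaga (2012) show that $1-1/M$ is the threshold for infinite paths in random shift graphs. The proof of Theorem 6 adapts their rank function, rotation argument and window-maximum example. Its endpoint uses a Ramsey argument of the kind found in Trotter and Winkler (1998) and Alon and Feldheim (2014). The constant $(M-1)^{M-1}/M^M$ is the local lemma threshold of Shearer (1985) for finite-range dependence on a line (Liggett et al., 1997; Mathieu and Temmel, 2012). Theorem 7 uses Shearer's recursion and the extremal events of Mathieu and Temmel. We include proofs of these ingredients without claiming them as new.

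**Positioning.** Our contributions are the following.

- **An exact criterion.** It contains the MSM theorems of Balsells-Rodas et al. (2024, 2026a) and needs no continuity in the history.
- **Failures persist.** Every linear dependence among regime paths produces a stationary finite-order chain that remains unidentifiable at all lengths.
- **Matching bounds.** We show that the two constants above govern identifiability. We also exhibit a further obstruction, which does not factor across time and drives the third threshold to zero as $K$ grows.

## 3 Background

### 3.1 Markov Switching Models

Let $z_t\in\mathbb R^m$, $T=M+L$ and $[n]=\{1,\dots,n\}$. We number the transitions by $t\in[L]$, so that regime $s_t$ generates $z_{t+M}$ from the history $y_t=(z_t,\dots,z_{t+M-1})$.

A *family* consists of initial densities $p_a(y)$, $a\in\mathcal A$, and jointly measurable transition densities $p_b(z\mid y)$, $b\in\mathcal B$. A probability vector $c$ on $\mathcal A\times\mathcal B^L$ defines the MSM
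$$p_c(z_{1:T})=\sum_{a,\,b_{1:L}}c(a,b_{1:L})\,p_a(y_1)\prod_{t=1}^Lp_{b_t}(z_{t+M}\mid y_t).\tag{1}$$
Two finite mixtures involve only finitely many components, so we take $\mathcal A$ and $\mathcal B$ finite and write $K=|\mathcal B|$. For an infinite family, our conditions apply to each finite subfamily. Densities that agree almost everywhere (a.e.) are identified.

**Definition 1.** A family is *identifiable at length $L$* if $c\mapsto p_c$ is injective.

Zero weights are allowed. The definition therefore covers the number of regimes in use, their transitions and the switching law. We assume throughout:

- **(n1)** The densities $p_a$ are linearly independent on every set of positive measure.
- **(n2)** For a.e. $y$, the distinct densities among the $p_b(\cdot\mid y)$ are linearly independent on every set of positive measure.

These follow from assumptions (a3) and (b5) of Balsells-Rodas et al. (2026a). They hold for distinct Gaussian initial densities and Gaussian transitions with arbitrary measurable moments. Indeed, distinct nondegenerate Gaussians are linearly independent (Yakowitz and Spragins, 1968), and a nonzero analytic function has a null zero set.

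Our counterexamples fail in the following strong sense.

**Definition 2.** A family *hides a chain of order $r$* if, for every positive probability vector $\pi$ on $\mathcal B$, there is a stationary Markov chain of order $r$ such that:

1. it has marginal $\pi$ and positive transition probabilities, and is not i.i.d.;
2. for every $T$, it generates the same law of $z_{1:T}$ as i.i.d. switching with law $\pi$.

In both models, the initial component is drawn independently of the regimes from any common law.

We call a family *regular Gaussian* if its transitions are Gaussian with identity covariance and pairwise distinct, bounded, continuous means. In every example, the means can be taken to be either $C^\infty$ functions or ReLU networks.

### 3.2 Measures of Overlap

Let $\Pi(y)$ be the partition of $\mathcal B$ in which $b,b'$ share a block when $p_b(\cdot\mid y)=p_{b'}(\cdot\mid y)$. Let $S$ be the set of histories at which all blocks are singletons.

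Fix any probability measure $\nu$ on $\mathbb R^m$ that has a density, and let $Y\sim\nu^{\otimes M}$. The *total*, *regime* and *relation* overlaps are
$$\omega_{\rm tot}=\Pr(Y\notin S),\qquad \omega_{\rm reg}=\max_b\Pr\big(\{b\}\notin\Pi(Y)\big),$$
$$\omega_{\rm rel}=\max_{f\in\mathbb R^{\mathcal B}\setminus\{0\}}\Pr\Big(\sum_bf(b)\,p_b(\cdot\mid Y)=0\Big).$$
By (n2), the relation $f$ holds at $y$ exactly when $f$ sums to zero on every block of $\Pi(y)$. In that case no regime in the support of $f$ is a singleton. Moreover, the coincidence of two regimes is itself a relation. Hence
$$\omega_{\rm rel}\le\omega_{\rm reg}\le\omega_{\rm tot}\le K\omega_{\rm reg},\qquad \omega_{\rm reg}\le(K-1)\,\omega_{\rm rel}.\tag{2}$$

If $\nu$ has a positive density, the vanishing of any of these quantities is the full-measure assumption (b4) of Balsells-Rodas et al. (2026a). In our positive results $\nu$ may be chosen freely. Our counterexamples exist for every $m$ and every prescribed $\nu$.

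## 4 Identifiability Analysis

### 4.1 An Exact Criterion

**Notation.** We write $\delta_b$ for the indicator of $b$. For functions $u$ on $\mathcal B^i$ and $v$ on $\mathcal B^j$, the function $u\otimes v$ on $\mathcal B^{i+j}$ is their product on consecutive coordinates.

**Definition 3.** A *pattern* $(\Pi_1,\dots,\Pi_L)$ of partitions is *admissible* if the set $\{z_{1:T}:\Pi(y_t)=\Pi_t\text{ for all }t\}$ has positive Lebesgue measure. Its *boxes* are the sets $C_1\times\dots\times C_L$ with $C_t\in\Pi_t$. A function $\gamma:\mathcal B^L\to\mathbb R$ is *invisible* if it sums to zero on every box of every admissible pattern.

**Theorem 4 (Exact criterion).** *Assume (n1) and (n2).*

*(i) We have $p_c=p_{\tilde c}$ if and only if $c(a,\cdot)-\tilde c(a,\cdot)$ is invisible for every $a$. The family is identifiable at length $L$ if and only if zero is the only invisible function on $\mathcal B^L$.*

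*(ii) If the family is not identifiable at length $L$, it hides a chain of order $2L+2$.*

*Proof sketch:* See Appendix A. On the set where the pattern is constant, coinciding regimes can be merged and the observations removed one at a time. For (ii), we perturb an i.i.d. process by shifted copies of an invisible function. A marker word keeps these copies from interfering.

The criterion tells us exactly which sets can replace the full-measure set in (b4). Say that a measurable set $G$ of histories *carries runs of length $L$* if $\{z_{1:T}:y_1,\dots,y_L\in G\}$ has positive measure.

**Corollary 5.** *All families with $S\supseteq G$ are identifiable at length $L$ if and only if $G$ carries runs of length $L$.*

*Proof.* If $G$ carries such runs, the pattern consisting of singletons is admissible. Otherwise, take two Gaussian regimes with identity covariance and means $\pm\mathbf 1_G(y)e_1$. Every admissible pattern merges them at some step, so $(\delta_1-\delta_2)^{\otimes L}$ is invisible. ∎

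For $M=1$, every set of positive measure carries runs of all lengths, which recovers the one-lag theorem. For any $M$, so does every neighbourhood of a constant history $(z,\dots,z)$. In the overlap ablation of Balsells-Rodas et al. (2026a), the regimes coincide on $3\le\|y\|\le5$ and differ near the origin. That experiment therefore lies on the identifiable side of the criterion.

### 4.2 Sharp Overlap Thresholds

We first allow one exceptional set for the whole family.

**Theorem 6 (Total overlap).** *Let $M\ge2$.*

*(i) If $\omega_{\rm tot}\le1/M$, the family is identifiable at every length.*

*(ii) For every $\varepsilon>0$, there is a regular Gaussian family with two regimes and $\omega_{\rm tot}<1/M+\varepsilon$ that hides a chain of finite order.*

*Proof sketch:* See Appendix B. If runs in $S$ have bounded length, one of the $M$ rotations of a typical history must leave $S$. With positive probability, two must. For (ii), the regimes coincide when the oldest entry of the quantised history is maximal.

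We next allow each regime its own exceptional set. Define polynomials by
$$D_n(x)=1\quad(n\le0),\qquad D_n(x)=D_{n-1}(x)-xD_{n-M}(x)\quad(n\ge1).$$
Let $\lambda_{M,L}$ be the smallest positive root of $D_L$, and let $\lambda_M=(M-1)^{M-1}/M^M$.

**Theorem 7 (Regime overlap).** *Let $M,L\ge2$.*

*(i) If $\omega_{\rm reg}<\lambda_{M,L}$, the family is identifiable at length $L$.*

*(ii) There is a regular Gaussian family with $2L$ regimes and $\omega_{\rm reg}=\lambda_{M,L}$ that hides a chain of order $L-1$.*

*(iii) The numbers $\lambda_{M,L}$ decrease strictly to $\lambda_M$. Hence $\omega_{\rm reg}\le\lambda_M$ guarantees identifiability at every length, and no larger constant does.*

*Proof sketch:* See Appendix C. A regime path is recovered if each of its regimes can be isolated at the step where it is used. This is a local lemma problem for sliding windows. In (ii), each step has its own pair of regimes, and the overlap sets together cover all trajectories.

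A stationary chain of order $r$ is determined by its blocks of length $r+1$. The exact threshold for such chains is therefore $\lambda_{M,r+1}$, however long the observed sequences are. It equals $1/(r+1)$ when $r<M$. For two lags,
$$\lambda_{2,r+1}=\frac1{4\cos^2\!\big(\pi/(r+3)\big)},\tag{3}$$
which takes the values $\frac12,\ \frac{3-\sqrt5}2,\ \frac13,\dots$ and tends to $\frac14$.

Assumption (b4) says that each fixed linear relation holds only on a null set. Its most direct relaxation replaces "null" by "of measure at most $\varepsilon$". For one lag, any $\varepsilon<1$ works. For two lags, no positive $\varepsilon$ works for all $K$.

**Theorem 8 (Relation overlap).**

*(i) If $\omega_{\rm rel}<1$, the law of each single $s_t$ is identified, and hence so is the set of regimes in use. If also $M=1$, the family is identifiable at every length.*

*(ii) For every $M\ge2$ and odd prime $d$, there is a regular Gaussian family with $K=2d$ and $\omega_{\rm rel}=2/K$ that hides a first-order chain.*

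*(iii) Let $K,M\ge2$. If $\omega_{\rm rel}\le1/(eKM)$, the family is identifiable at every length. Some regular Gaussian family with $K$ regimes and $\omega_{\rm rel}\le12/(KM)$ hides a chain of finite order.*

*Proof sketch:* See Appendix D. Arrange the regimes on two $d$-gons. An observation selects a reflection, and regimes that are mirror images coincide. A nonzero relation is compatible with at most one reflection of each polygon that it involves. However, the polygons read adjacent lags, so the same reflection acts at two consecutive steps. The data then cannot distinguish a clockwise move from an anticlockwise one.

**Remark 9.** The invisible functions behind Theorems 6 and 7 are products $f_1\otimes\dots\otimes f_L$. A product is invisible only if, along a.e. trajectory, some $f_t$ is a relation at $y_t$. For a nonzero product, Lemma 15 then forces $\omega_{\rm rel}>\lambda_M$. No product construction can therefore give Theorem 8(ii) for large $K$.

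One can also measure overlap under the law of the process itself. For an MSM defined at all times, let $\omega_{\rm occ}=\liminf_N\frac1N\sum_{t\le N}\Pr(y_t\notin S)$.

**Proposition 10 (Time spent in the overlap).** *If some MSM over the family has $\omega_{\rm occ}<1/L$, the family is identifiable at length $L$. For $M=1$, the condition $\omega_{\rm occ}<1$ suffices at every length. For $M,L\ge2$ and $\varepsilon>0$, some regular Gaussian family hides a chain of order $L-1$ although $\omega_{\rm occ}<1/L+\varepsilon$ under every switching law.*

See Appendix E for the proof.

### 4.3 Unknown Transitions and Switching Dynamical Systems

So far both models draw their regimes from one family, as in Balsells-Rodas et al. (2026a). If the competitor may use arbitrary transitions, a condition on the switching law is unavoidable. For example, under fair coin flips the means $\{y,-y\}$ and $\{|y|,-|y|\}$ generate the same process. We remove this ambiguity by the familiar device of labelling mixture components by their weights.

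**Corollary 11 (Unknown transitions).** *Consider a Gaussian MSM with $K$ regimes and $T=M+L$. Assume:*

- *(u1) its own regimes satisfy $\omega_{\rm reg}<1$ and form a family that is identifiable at length $L$;*
- *(u2) the probabilities $\pi(b)=\Pr(s_1=b)$ are linearly independent over $\mathbb Q$.*

*Then any Gaussian MSM with measurable moments, at most $K$ regimes and the same law of $z_{1:T}$ has the same transitions a.e. and the same switching law, up to one permutation of the regimes.*

See Appendix F for the proof. For $M\ge2$, each of the bounds in Theorems 6(i), 7(i) and 8(iii) implies (u1). Assumption (u2) holds for almost every $\pi$. Our counterexamples exist for every positive $\pi$, so the thresholds are unchanged in this setting.

The counterexamples also apply to SDSs, since equal latent laws remain equal after any decoder. For the positive direction, let $x_t=f(z_t)$ with $f$ continuous, injective and piecewise affine. Kivva et al. (2022) prove that if two such maps send finite Gaussian mixtures to the same law, then $\tilde f=f\circ h^{-1}$ for an invertible affine $h$. Applying this to $x_1$ and inverting $f$ shows that $(z_t)$ and $(h^{-1}(\tilde z_t))$ have the same law. Both are Gaussian MSMs, so Corollary 11 identifies the SDS up to $h$ and a regime permutation.

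## 5 Conclusions

The full-measure assumption for multi-lag MSMs can be weakened, but not to its one-lag form. A common overlap set may have measure $1/M$, while regime-specific sets may have measure $(M-1)^{M-1}/M^M$. Relation-specific sets tolerate only order $1/(KM)$. What is lost in our counterexamples is the law of the regime sequence, while the set of regimes remains identified.

The thresholds are worst-case statements, and Theorem 4 decides individual families above them. We have not determined the constant in Theorem 8(iii), nor the regime threshold for a fixed $K\ge3$. Finite-sample rates and switching that depends on past observations are also outside our analysis.

## Appendix A. Proof of Theorem 4

### A.1 Proof of part (i)

Put $\gamma=c-\tilde c$ and fix a pattern. For each block $C$, let $p_C$ be the transition density of a fixed element of $C$. Almost everywhere on the set of trajectories with this pattern,
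$$p_c-p_{\tilde c}=\sum_a\ \sum_{C_1\in\Pi_1,\dots,C_L\in\Pi_L}\gamma(a,C_1\times\dots\times C_L)\ p_a(y_1)\prod_{t=1}^Lp_{C_t}(z_{t+M}\mid y_t),\tag{4}$$
where $\gamma(a,\cdot)$ is summed over the box. There are finitely many patterns, so invisibility implies $p_c=p_{\tilde c}$ a.e.

For the converse, we prove the following claim by induction on $j\le L$. Suppose a linear combination of the functions $p_a\prod_{t\le j}p_{C_t}$ vanishes on a set $E\subseteq\mathbb R^{m(M+j)}$ of positive measure, on which $\Pi(y_t)=\Pi_t$ for $t\le j$. Then all its coefficients vanish.

The case $j=0$ is (n1). For $j\ge1$, write the combination as
$$\sum_{C\in\Pi_j}u_C(z_{1:M+j-1})\,p_C(z_{M+j}\mid y_j).$$
By Fubini's theorem, the prefixes $z_{1:M+j-1}$ whose sections in $E$ have positive measure form a set $E'$ of positive measure. At each such prefix the densities $p_C(\cdot\mid y_j)$, $C\in\Pi_j$, are distinct. By (n2), every $u_C$ vanishes a.e. on $E'$. The induction hypothesis applied to each $u_C$ proves the claim. Taking $j=L$ in (4) gives invisibility.

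Finally, the boxes of any one admissible pattern partition $\mathcal B^L$, so an invisible function has total sum zero. Adding a small multiple of a nonzero invisible function to the uniform switching law therefore violates identifiability. ∎

### A.2 From invisible functions to stationary chains

Consecutive entries of an admissible pattern form an admissible pattern, and the sum of a tensor product over a box factorises. Consequently,
$$\gamma\text{ invisible}\ \Longrightarrow\ u\otimes\gamma\otimes v\text{ invisible for all }u,v.\tag{5}$$

**Lemma 12.** *Let $g=u\otimes\gamma\otimes v\ne0$ be a function on $\mathcal B^n$, $n\ge2$, where $u$ and $v$ may be absent. Suppose $\gamma$ is invisible and its last coordinate is coordinate $k$ of $g$. Assume:*

- *(g1) summing $g$ over its first coordinate gives zero, and likewise for its last coordinate;*
- *(g2) $g(s_{1:n})\,g(s_{1+j:n+j})=0$ for all sequences $s$ and all $1\le j<k$.*

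*Then the family hides a chain of order $n-1$.*

*Proof.* Given a positive $\pi$, put $h=g/\pi^{\otimes n}$, choose $0<\theta<1/\max|h|$, and define
$$P_N(s_{1:N})=\prod_{t=1}^N\pi(s_t)\prod_{t=1}^{N-n+1}\big(1+\theta h(s_{t:t+n-1})\big).$$
The second product is empty for $N<n$. By (g1), summing $P_N$ over either $s_N$ or $s_1$ gives $P_{N-1}$. Thus the $P_N$ define a stationary process with marginal $\pi$.

For $N\ge n$, the conditional probability of $s_N$ given the past is $\pi(s_N)(1+\theta h(s_{N-n+1:N}))>0$. The process is therefore Markov of order $n-1$. It is not i.i.d., since $P_n=\pi^{\otimes n}+\theta g$.

Expanding the product gives
$$P_N-\pi^{\otimes N}=\sum_{\emptyset\ne I\subseteq[N-n+1]}\theta^{|I|}\,\pi^{\otimes N}\prod_{t\in I}h(s_{t:t+n-1}).$$
Consider a nonzero term and let $t=\min I$. By (g2), all other elements of $I$ are at least $t+k$. Their factors do not involve $s_1,\dots,s_{t+k-1}$, so the term has the form $u'\otimes\gamma\otimes v'$. By (5), $P_N-\pi^{\otimes N}$ is invisible for every $N$. Part (i) completes the proof. ∎

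### A.3 Proof of part (ii)

Let $\gamma\ne0$ be invisible on $\mathcal B^L$. Its total sum is zero, so there are two regimes $\alpha\ne\beta$. Put $\Delta=\delta_\alpha-\delta_\beta$ and
$$g=\Delta\otimes\gamma\otimes\delta_\beta\otimes\delta_\alpha^{\otimes L}\otimes\Delta.$$
Here $n=2L+3$ and $k=L+1$. The outer factors give (g1). For $1\le j\le L$, the unshifted copy of $g$ requires $s_{L+2+j}=\alpha$, whereas the copy shifted by $j$ requires $s_{L+2+j}=\beta$. This gives (g2), and Lemma 12 applies. ∎

## Appendix B. Proof of Theorem 6

### B.1 Preliminaries

The first lemma lets us specify all examples on a finite alphabet.

**Lemma 13.** *Let $W$ be a finite alphabet with a positive probability vector, and assign a partition $\Pi[w]$ of $\mathcal B$ to each word $w\in W^M$. There is a labelling $\mathbb R^m\to W$ with the given law under $\nu$, and a Gaussian family with identity covariance, such that $\Pi(y)=\Pi[w]$ for a.e. history $y$ with labels $w$. The means are bounded by $K$ and can be $C^\infty$ functions or ReLU networks.*

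*Proof.* The first coordinate has no atoms under $\nu$. Split $\mathbb R$ into intervals with the prescribed probabilities, and label $z$ by the interval containing its first coordinate.

For each word $w$, choose $\psi_w:\mathbb R^{mM}\to[0,1]$ that is positive exactly on the interior of the set of histories labelled $w$. A product of one-dimensional smooth bumps will do. So will a minimum of one-dimensional piecewise affine bumps, which is a ReLU network.

Number the blocks of $\Pi[w]$, and let $j(b,w)\in[K]$ be the number of the block containing $b$. Give regime $b$ the mean $\sum_wj(b,w)\psi_w(y)e_1$. ∎

For these families, every admissible pattern arises from a sequence of letters. In each application, any two regimes are separated by some word, so the family is regular Gaussian.

**Lemma 14.** *In a sequence $\ell_1,\ell_2,\dots$ with values in $[q]$, call $i$ a $k$-peak if $\ell_i\ge\ell_j$ for all $i<j<i+k$. There is always a $k$-peak $i\le(q-1)(k-1)+1$. For independent uniform letters, a given index is a $k$-peak with probability at most $1/k+1/q$.*

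*Proof.* Start at $i=1$. While $i$ is not a peak, move at most $k-1$ places to a strictly larger letter. At most $q-1$ moves are possible. The probability of a peak is
$$\frac1q\sum_{j=1}^q(j/q)^{k-1}\le\int_0^1x^{k-1}\,dx+\frac1q.\qquad∎$$

### B.2 Proof of part (i)

By Corollary 5, it suffices to show that $S$ carries runs of every length. Suppose it carries none of length $L$. We show that $\omega_{\rm tot}>1/M$.

For a history $y$, write $y^-$ and $y^+$ for its first and last $M-1$ entries. On $(\mathbb R^m)^{M-1}$, define $F_0=1$ and
$$F_{k+1}(x)=\int\mathbf 1_S(x,z)\,F_k\big((x,z)^+\big)\,\nu(dz).$$
Thus $F_k(x)$ is the probability that the first $k$ histories lie in $S$ when $x$ is continued by independent draws from $\nu$. Since $\nu$ has a density, $F_L=0$ almost surely (a.s.). Hence
$$H(x)=\max\{k\le L:F_k(x)>0\}$$
is a.s. less than $L$. For each $k$, Fubini's theorem shows that the set of $y\in S$ with $F_{k+1}(y^-)=0<F_k(y^+)$ is $\nu^{\otimes M}$-null. Therefore
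$$H(y^-)>H(y^+)\quad\text{for }\nu^{\otimes M}\text{-a.e. }y\in S.\tag{6}$$

Next we show that $\tau=\Pr(H(Y^-)=H(Y^+))$ is positive. Draw $z_1,\dots,z_n$ independently from $\nu$, and colour each subset $\{i_1<\dots<i_{M-1}\}$ by $H(z_{i_1},\dots,z_{i_{M-1}})$. There are at most $L+1$ colours. For large $n$, Ramsey's theorem gives an $M$-element set whose $(M-1)$-element subsets all have one colour. A union bound yields $\binom nM\tau\ge1$.

Now draw $z_1,\dots,z_M$ independently and read indices cyclically. Put $H_t=H(z_t,\dots,z_{t+M-2})$, and let $N$ count the rotations $(z_t,\dots,z_{t+M-1})$ outside $S$. By (6), a.s. each rotation in $S$ satisfies $H_t>H_{t+1}$.

The differences $H_t-H_{t+1}$ sum to zero around the cycle, so $N\ge1$. If $H_1=H_2$, the first rotation is outside $S$ and the other $M-1\ge1$ differences still sum to zero, so $N\ge2$. Hence
$$M\omega_{\rm tot}=\mathbb E N\ge1+\tau>1.\qquad∎$$

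### B.3 Proof of part (ii)

Apply Lemma 13 with the uniform alphabet $[q]$, where $q>\max(1,1/\varepsilon)$. Merge the two regimes at $w$ exactly when $w_1\ge w_2,\dots,w_M$.

By Lemma 14, $\omega_{\rm tot}\le1/M+1/q$, and every admissible pattern of length $L=(q-1)(M-1)+1$ merges the regimes at some step. Thus $(\delta_1-\delta_2)^{\otimes L}$ is invisible, and Theorem 4(ii) applies. ∎

## Appendix C. Proof of Theorem 7

### C.1 The polynomials and part (iii)

We have $D_n(0)=1$ and $D_1(1)=0$. Let $\lambda$ be the smallest positive number at which one of $D_1,\dots,D_L$ vanishes. All of them are positive on $[0,\lambda)$ and nonnegative at $\lambda$.

Let $n$ be the first index with $D_n(\lambda)=0$. If $n<L$, then $D_{n+1}(\lambda)=-\lambda D_{n+1-M}(\lambda)<0$ because $M\ge2$, a contradiction. Hence $\lambda=\lambda_{M,L}$, and $D_n>0$ on $[0,\lambda_{M,L}]$ for $n<L$. In particular, $\lambda_{M,L}$ decreases strictly with $L$.

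Put $\rho_n=D_n(x)/D_{n-1}(x)$, so that $\rho_n=1$ for $n\le0$. For $n\ge1$, as long as the earlier ratios are positive,
$$(1-\rho_n)\,\rho_{n-1}\cdots\rho_{n-M+1}=x.\tag{7}$$

If $0\le x\le\lambda_M=\frac1M(1-\frac1M)^{M-1}$, induction in (7) gives $\rho_n\ge1-1/M$ for all $n$. Thus $\lambda_{M,L}>\lambda_M$ for every $L$.

Conversely, suppose $0<x<\lambda_{M,L}$ for every $L$. Then all $\rho_n$ are positive, and induction in (7) shows that they are nonincreasing. Their limit $\rho\in[0,1]$ satisfies $x=(1-\rho)\rho^{M-1}\le\lambda_M$. Hence $\lambda_{M,L}\to\lambda_M$. The rest of (iii) follows from (i) and (ii).

For $L\le M$, the recursion gives $D_L=1-Lx$. For $M=2$ and $x=1/(4\cos^2\phi)$, induction gives
$$D_n(x)=\frac{\sin((n+2)\phi)}{(2\cos\phi)^{n+1}\sin\phi}.$$
The first zero of $D_L$ is at $\phi=\pi/(L+2)$, which proves (3).

### C.2 Proof of part (i)

**Lemma 15 (Shearer's bound for sliding windows).** *Let the $z_t$ be independent with law $\nu$. If sets $O_1,\dots,O_L$ satisfy $\Pr(y_t\in O_t)\le x<\lambda_{M,L}$, then $\Pr(y_t\notin O_t\text{ for all }t\le L)>0$.*

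*Proof.* Let $R_n=\Pr(y_t\notin O_t\text{ for all }t\le n)$, with $R_n=1$ for $n\le0$. The history $y_n$ is independent of $y_1,\dots,y_{n-M}$, so $R_n\ge R_{n-1}-xR_{n-M}$. If $R_j/R_{j-1}\ge\rho_j>0$ for $j<n$, then (7) gives
$$\frac{R_n}{R_{n-1}}\ge1-\frac{x}{\rho_{n-1}\cdots\rho_{n-M+1}}=\rho_n.$$
By induction, $R_L\ge D_L(x)>0$. ∎

Fix a path $b_{1:L}$ and apply the lemma to $O_t=\{y:\{b_t\}\notin\Pi(y)\}$. Since $\nu$ has a density, some admissible pattern has $\{b_1\}\times\dots\times\{b_L\}$ as a box. Every invisible function therefore vanishes at $b_{1:L}$. The path was arbitrary, so Theorem 4(i) applies. ∎

### C.3 Proof of part (ii)

Take $x=\lambda_{M,L}$. Then $\rho_1,\dots,\rho_{L-1}\in(0,1)$ and $\rho_L=0$. Use a uniform variable on $(0,1]$ as a letter, recording only its position relative to these finitely many thresholds.

Let $\mathcal B=[L]\times\{+,-\}$. At the word $(u_1,\dots,u_M)$, merge $(t,+)$ with $(t,-)$ exactly when
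$$u_M>\rho_t\quad\text{and}\quad u_{M-j}\le\rho_{t-j}\ \text{ for }1\le j<M.\tag{8}$$
No other regimes are merged. By (7), each event (8) has probability $x$. Lemma 13 gives a family with $\omega_{\rm reg}=\lambda_{M,L}$.

Index a sequence of letters as $U_{2-M},\dots,U_L$, so that history $t$ ends at $U_t$. Since $\rho_L=0$, there is a first $t\ge1$ with $U_t>\rho_t$. History $t$ then satisfies (8). Every admissible pattern thus merges $(t,+)$ and $(t,-)$ at step $t$, for some $t$. It follows that
$$\gamma=\bigotimes_{t=1}^L\big(\delta_{(t,+)}-\delta_{(t,-)}\big)\tag{9}$$
is invisible.

Take $g=\gamma$ in Lemma 12. Condition (g1) is immediate. For (g2), two copies at shift $1\le j<L$ would require the first component of $s_{1+j}$ to equal both $1+j$ and $1$. The family therefore hides a chain of order $L-1$. ∎

## Appendix D. Proof of Theorem 8

### D.1 Proof of part (i)

Call a partition admissible if it is an admissible pattern of length one. If $f$ sums to zero on all blocks of all admissible partitions, then $f$ is a relation at a.e. history. Since $\omega_{\rm rel}<1$, this forces $f=0$. The indicators of these blocks therefore span $\mathbb R^{\mathcal B}$.

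Each admissible partition occurs at any prescribed step $t$ of some admissible pattern. Summing the box probabilities over $a$ and over the other steps shows that $\Pr(s_t\in C)$ is identified for each of its blocks $C$. Hence the law of $s_t$ is identified.

If $M=1$, the histories involve disjoint coordinates, so every sequence of admissible partitions is an admissible pattern. The box indicators then span $(\mathbb R^{\mathcal B})^{\otimes L}$, and only zero is invisible. ∎

### D.2 Proof of part (ii)

For $c\in\mathbb Z_d$, let $\mathcal R_c$ be the partition of $\mathbb Z_d$ into the sets $\{i,c-i\}$. We use two facts.

**(F1)** *A nonzero $f:\mathbb Z_d\to\mathbb R$ sums to zero on all blocks of $\mathcal R_c$ for at most one $c$.*

The condition says that $f(c-i)=-f(i)$ for all $i$. If it holds for $c\ne c'$, then $f(i+c-c')=-f(c'-i)=f(i)$. Since $d$ is prime, $f$ is constant and hence zero.

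**(F2)** *For every $c$, the nonzero function $\varphi(i,j)=\mathbf 1[j=i+1]-\mathbf 1[j=i-1]$ sums to zero on $C\times C'$ for all $C,C'\in\mathcal R_c$.*

The map $(i,j)\mapsto(c-i,c-j)$ permutes $C\times C'$ and changes the sign of $\varphi$.

Let $\mathcal B=\{1,2\}\times\mathbb Z_d$, viewed as two groups of regimes, and use the uniform alphabet $\mathbb Z_d$. At the word $(c_1,\dots,c_M)$, partition group 1 by $\mathcal R_{c_2}$ and group 2 by $\mathcal R_{c_1}$. Regimes in different groups are never merged. Realise this family by Lemma 13.

A nonzero relation has a nonzero restriction to one group. By (F1), it holds with probability at most $1/d$. The difference of two regimes in one group attains this value, so $\omega_{\rm rel}=1/d=2/K$.

Define $\gamma_0((1,i),(2,j))=\varphi(i,j)$, with $\gamma_0=0$ elsewhere on $\mathcal B^2$. The second letter of history 1 is the first letter of history 2. Thus group 1 at step 1 and group 2 at step 2 are partitioned by the same $\mathcal R_c$. By (F2), $\gamma_0$ is invisible.

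The row and column sums of $\varphi$ vanish, which gives (g1). A regime cannot lie in both groups, which gives (g2). Lemma 12 with $g=\gamma_0$ yields a first-order chain. ∎

### D.3 Proof of part (iii)

If $\omega_{\rm rel}\le1/(eKM)$, then (2) gives $\omega_{\rm reg}<1/(eM)<\lambda_M$, and Theorem 7 applies.

For the counterexample with $K\le5$, take the family of Theorem 6(ii) with $\varepsilon=1/M$, and add regimes that are always singletons. Then $\omega_{\rm rel}<2/M<12/(KM)$.

For $K\ge6$, Bertrand's postulate gives an odd prime $d$ with $K/4<d\le K/2$. Use the two groups of Section D.2, together with $K-2d$ regimes that are always singletons. Put $k=\lfloor M/2\rfloor\ge M/3$, and use uniform letters $(\ell,c)\in[q]\times\mathbb Z_d$. At a word with letters $(\ell_j,c_j)$:

- partition group 1 by $\mathcal R_{c_2}$ if $\ell_2=\max(\ell_2,\ell_4,\dots,\ell_{2k})$;
- partition group 2 by $\mathcal R_{c_1}$ if $\ell_1=\max(\ell_1,\ell_3,\dots,\ell_{2k-1})$.

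A group whose condition fails is split into singletons. By (F1) and Lemma 14,
$$\omega_{\rm rel}\le\frac1d\Big(\frac1k+\frac1q\Big)<\frac{12}{KM}$$
for large $q$.

Put $n=(q-1)(k-1)+1$. In any sequence of letters, the subsequence $\ell_2,\ell_4,\dots$ has a $k$-peak at some $\ell_{2i}$ with $i\le n$. Group 1 at step $2i-1$ and group 2 at step $2i$ are then both partitioned by $\mathcal R_{c_{2i}}$. By (F2), the $i$th factor of $\gamma_0^{\otimes n}$ sums to zero on every box of this pattern. Hence $\gamma_0^{\otimes n}$ is invisible, and Theorem 4(ii) applies. ∎

## Appendix E. Proof of Proposition 10

If $S$ carries no runs of length $L$, then a.s. every $L$ consecutive histories include one outside $S$, because (1) is a density. This gives $\omega_{\rm occ}\ge1/L$. If $\omega_{\rm occ}<1$, then $S$ has positive measure. Both positive statements now follow from Corollary 5.

For the example, cut the first coordinate into intervals $J_1,\dots,J_L$ at the points $(i+\frac12)R$, $1\le i<L$. Use the construction of Lemma 13 with these intervals and $\mathcal B=[L]\times\{+,-\}$. Keep all regimes separate when $w_{M-1}<w_M$, and otherwise merge each pair $(t,\pm)$.

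A run of length $L$ in $S$ would need $L+1$ increasing letters from $[L]$. Hence (9) is invisible, and the family hides a chain of order $L-1$ as in Section C.3.

Now add a common bounded drift to the first coordinate of every mean, which leaves $\Pi(y)$ unchanged. Let $i^+$ be the cyclic successor of $i$ in $[L]$. The drift equals $Ri^+$ when the latest observation has first coordinate in $J_i$ at distance at least $\eta$ from every cut. Elsewhere we interpolate smoothly or affinely.

After the initial segment, an observation falls within $\eta$ of a cut with probability at most $L\eta$. The next letter therefore differs from the cyclic successor of the current one with probability at most
$$\xi=L\eta+\Pr\big(|\mathcal N(0,1)|\ge R/2-K\big).$$
If no such error occurs in $L$ consecutive steps, exactly one of the corresponding histories lies outside $S$. Hence $\omega_{\rm occ}\le1/L+L\xi$. Taking $\eta$ small and $R$ large completes the proof. ∎

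## Appendix F. Proof of Corollary 11

Let the competitor have regime set $\tilde{\mathcal B}$ and first-step probabilities $\tilde\pi$. Pool the distinct initial Gaussians of both models, and take the disjoint union $\mathcal B\sqcup\tilde{\mathcal B}$ of their regimes. The pooled family satisfies (n1) and (n2). Summing box probabilities as in Section D.1 gives
$$\pi(C\cap\mathcal B)=\tilde\pi(C\cap\tilde{\mathcal B})\tag{10}$$
for every block $C$ of every admissible partition of the pooled family.

Since $\omega_{\rm reg}<1$, each $b\in\mathcal B$ has such a block with $C\cap\mathcal B=\{b\}$. Thus $\pi(b)=\tilde\pi(I_b)$ for some set $I_b\subseteq\tilde{\mathcal B}$, which is nonempty because $\pi(b)\ne0$. By (u2), the entries of $\tilde\pi$ span a space of dimension at least $K$ over $\mathbb Q$. There are at most $K$ entries, so there are exactly $K$ and they are rationally independent.

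The identity $\sum_b\tilde\pi(I_b)=1=\tilde\pi(\tilde{\mathcal B})$ now shows that each element of $\tilde{\mathcal B}$ lies in exactly one $I_b$. Hence $I_b=\{\sigma(b)\}$ for a bijection $\sigma$, and $\pi(b)=\tilde\pi(\sigma(b))$.

Applying rational independence to (10) gives $\sigma(C\cap\mathcal B)=C\cap\tilde{\mathcal B}$ for every such block $C$. Therefore $b$ and $\sigma(b)$ have the same transition density at a.e. history. After relabelling, both models use the transitions indexed by $\mathcal B$. By (u1) and Theorem 4(i), their weights agree. ∎
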